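# Hölder exponent 1/2 is critical for symmetric nonlinear equations under a finite-difference Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for a symmetric equation $F(x)=0$, where $F$ is a gradient, are built on the quotient $(F(x+\lambda F(x))-F(x))/\lambda$. We assume that its norm is at least $\mu\|F(x)\|$ for all $x$ and all $\lambda\in(0,\lambda_0]$, and we determine how smooth $F$ must be for the equation to be solvable at a cost independent of the dimension $n$. If $F$ is uniformly Hölder continuous at small distances with exponent greater than $1/2$, a matrix-free norm descent method has such a cost. At exponent $1/2$, for suitable constants independent of $n$, every randomized method needs $e^{\Omega(n)}$ evaluations in the worst case to decrease the initial residual at all, although a solution exists. In Hilbert space the same exponent is the threshold for the existence of a solution. The equations used for the negative results are not injective.

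**1. Introduction.** Let $F:\mathbb R^n\to\mathbb R^n$ be the gradient of a $C^1$ function $\varphi$. We are concerned with the equation

$$F(x)=0. \tag{1}$$

For continuously differentiable $F$, being a gradient means that the Jacobian is symmetric. The potential $\varphi$ need not be convex or bounded below, and only values of $F$ are available.

Symmetry is useful because

$$g(x,\lambda)=\frac{F(x+\lambda F(x))-F(x)}{\lambda} \tag{2}$$

approximates the gradient of $f=\frac12\|F\|^2$ at the price of one extra evaluation, whatever the dimension. This is the basis of the BFGS-type methods of Li and Fukushima [7] and of Gu, Li, Qi and Zhou [4]. Li and Wang [8] used it to obtain a matrix-free norm descent method of Fletcher–Reeves type. Their convergence theorem assumes a Lipschitz Jacobian and gives no rate.

Recently, Su, Zhang and Zhao [14] showed that no modulus of continuity of the Jacobian is needed. If $\mu\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|$, their paired proximal method uses $O((L/\mu)^2\log(1/\varepsilon))$ evaluations in every dimension. They also proved an exponential lower bound for deterministic methods when $F$ is given only on a ball.

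Since (2) contains no derivative, it is natural to ask how much regularity it really requires. In convex minimization, every Hölder exponent of the gradient gives a dimension-free bound [11]. We show that indefinite equations behave differently. We work under the condition

$$\|g(x,\lambda)\|\ge\mu\|F(x)\|\qquad\text{for all }x\text{ and all }\lambda\in(0,\lambda_0]. \tag{3}$$

It is the finite-difference form of the Polyak–Łojasiewicz inequality for $f$. It holds whenever $F$ is *expanding*, that is, $\|F(x)-F(y)\|\ge\mu\|x-y\|$. By Hadamard's theorem this includes every $C^1$ map with $\|F'(x)^{-1}\|\le1/\mu$ on $\mathbb R^n$. Smoothness is measured by

$$\|F(x)-F(y)\|\le\omega(\|x-y\|), \tag{4}$$

where the *modulus* $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

We prove that the decisive condition is

$$\liminf_{r\to0}\ \omega(r)/\sqrt r=0. \tag{5}$$

Under (3)–(5), a simple norm descent method reaches any accuracy at a dimension-free cost. If (5) fails, the worst-case cost of reaching a sufficiently small accuracy is $e^{\Theta(n)}$, even with randomization. For this converse we assume that $\mu\lambda_0$ and $\sup_r\mu r/\omega(r)$ are below an absolute constant. The square root has a simple origin: the method takes steps of order $\lambda^2$, and these must change $F$ by less than the numerator of (2), which is of order $\lambda$.

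The lower bound is the main part of the paper. It starts from a map without approximate fixed points. Such maps are known from the work of Nowak [12], Benyamini and Sternfeld [2] and Lin and Sternfeld [9], and their finite-dimensional counterparts from Hirsch, Papadimitriou and Vavasis [5]. They are not gradients. We use one to remove the critical points of a saddle function, and we repeat the result at all scales. The resulting $F$ is not injective and is not differentiable on one hyperplane. We do not know whether the exponent $1/2$ is also sharp within the smaller class of expanding maps.

Section 2 describes the method and Section 3 proves its convergence. Section 4 contains the lower bound.

**2. Algorithm.** In this section and the next, $F=\nabla\varphi$ may act on any real Hilbert space. After decreasing $\mu$ we may assume that $\mu\lambda_0\le1$.

The basic step is $y^+=y-\lambda^2g(y,\lambda)$. Equivalently, with $u=y+\lambda F(y)$ we put $y^+=u-\lambda F(u)$. The direction is the estimated steepest descent direction of [4, 8]. Pairs of steps of opposite signs were used for minimax problems by Shugart and Altschuler [13]. The following procedure repeats the step until the residual is halved or $\lambda$ is found to be too large.

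**Procedure 1.** Given $x$ with $F(x)\ne0$ and $\lambda\in(0,\lambda_0]$, put $y_0=x$. For $i=0,1,\dots$, compute

$$d_i=-\lambda^2g(y_i,\lambda),\qquad y_{i+1}=y_i+d_i.$$

If $\sum_{j\le i}\|d_j\|^2>\lambda^2\|F(x)\|^2$, stop and report failure. Otherwise, if $\|F(y_{i+1})\|\le\frac12\|F(x)\|$, stop and return $y_{i+1}$.

**Algorithm 1.**

- **Step 0.** Choose $x_0$. Put $\lambda:=\lambda_0$ and $k:=0$.
- **Step 1.** If $F(x_k)=0$, stop. Otherwise run Procedure 1 from $x_k$.
- **Step 2.** If it fails, put $\lambda:=\lambda/2$ and return to Step 1.
- **Step 3.** Let $x_{k+1}$ be the returned point, put $k:=k+1$ and return to Step 1.

The algorithm stores a fixed number of vectors and uses neither $\mu$ nor $\omega$. The next proposition bounds the work in one call of the procedure.

**Proposition 1.** *Under (3), Procedure 1 stops after at most $10(\mu\lambda)^{-2}$ new evaluations. If it returns $y$, then $\|y-x\|\le2\|F(x)\|/\mu$.*

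**Proof.** Every step satisfies $\|d_i\|\ge\frac12\mu\lambda^2\|F(x)\|$. So there are at most $4(\mu\lambda)^{-2}+1\le5(\mu\lambda)^{-2}$ steps, each with two evaluations. In case of success,
$$\sum\|d_i\|\le\frac{\sum\|d_i\|^2}{\min\|d_i\|}\le\frac{2\|F(x)\|}{\mu}.\qquad∎$$

**3. Global convergence.** Throughout this section the following assumption is in force.

**Assumption 1.** $F$ is the gradient of a $C^1$ function $\varphi$, conditions (3) and (4) hold, and $\mu\lambda_0\le1$.

Integration of (4) along a segment gives

$$|\varphi(b)-\varphi(a)-\langle F(a),b-a\rangle|\le\|b-a\|\,\omega(\|b-a\|). \tag{6}$$

We call $\lambda\in(0,\lambda_0]$ *admissible for the level* $\rho>0$ if

$$\omega(\mu\lambda^2\rho)\le\mu\lambda\rho/16. \tag{7}$$

As $\omega(r)/r$ is nonincreasing, (7) implies

$$\omega(r)\le r/(16\lambda)\qquad\text{for all }r\ge\mu\lambda^2\rho. \tag{8}$$

In particular, $\lambda$ is then admissible for all higher levels. We measure progress by

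$$V(y)=\varphi(y+\lambda F(y))-\varphi(y)-\tfrac\lambda2\|F(y)\|^2 .$$

For Lipschitz $F$ and small $\lambda$, this is the difference between $\varphi$ and its Moreau envelope at $y+\lambda F(y)$. It is thus a one-sided relative of the merit function in [14].

**Lemma 3.1.** *Let $\lambda$ be admissible for $\rho$. Then $V\ge-\lambda\rho^2/16$ everywhere. If $\|F(y)\|\ge\rho$ and $d=-\lambda^2g(y,\lambda)$, then*

$$V(y)\le\tfrac9{16}\lambda\|F(y)\|^2,\qquad V(y+d)\le V(y)-\tfrac3{4\lambda}\|d\|^2 .$$

**Proof.** By (6), (8) and $\mu\lambda\le1$,
$$\left|V(y)-\tfrac\lambda2\|F(y)\|^2\right|\le\tfrac\lambda{16}\max\{\|F(y)\|,\rho\}^2 .$$
This gives the first two bounds.

Put $u=y+\lambda F(y)$ and $e=F(y+d)-F(y)$. By (3) we have $\|d\|\ge\mu\lambda^2\rho$, so (8) gives $\lambda\|e\|\le\|d\|/16$. When $y$ moves by $d$, the point $u$ moves by $d+\lambda e$. We apply (6) to both moves. The two error terms add up to at most $3\|d\|^2/(16\lambda)$. Also $\frac12\|F(y)+e\|^2\ge\frac12\|F(y)\|^2+\langle F(y),e\rangle$. Hence
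$$V(y+d)-V(y)\le\langle F(u)-F(y),\,d+\lambda e\rangle+\frac{3\|d\|^2}{16\lambda}.$$
Since $F(u)-F(y)=-d/\lambda$, the inner product is at most $-15\|d\|^2/(16\lambda)$. ∎

**Lemma 3.2.** *If $\lambda$ is admissible for $\frac12\|F(x)\|$, then Procedure 1 does not fail.*

**Proof.** Lemma 3.1 applies to every step taken. Summation gives
$$\sum\|d_j\|^2\le\tfrac43\left(\tfrac9{16}+\tfrac1{64}\right)\lambda^2\|F(x)\|^2<\lambda^2\|F(x)\|^2 .\qquad∎$$

We can now state the convergence theorem.

**Theorem 3.3.** *Let Assumption 1 hold and let $0<\varepsilon<\|F(x_0)\|$. Suppose that $\lambda_*=2^{-j}\lambda_0$, for an integer $j\ge0$, is admissible for $\varepsilon/2$. Then Algorithm 1 reaches $\|F(x_k)\|\le\varepsilon$ within*

$$\frac{10}{(\mu\lambda_*)^2}\left(2+\log_2\frac{\|F(x_0)\|}{\varepsilon}\right) \tag{9}$$

*evaluations. If (5) holds, such a $\lambda_*$ exists for every $\varepsilon$. In that case $\{x_k\}$ terminates at or converges to a solution $x^*$, and $\|x_k-x^*\|\le4\|F(x_k)\|/\mu$.*

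**Proof.** By Lemma 3.2, we have $\lambda\ge\lambda_*$ as long as $\|F(x_k)\|>\varepsilon$. At most $1+\log_2(\|F(x_0)\|/\varepsilon)$ calls succeed. The failing calls use distinct values among $2\lambda_*,4\lambda_*,\dots$, so by Proposition 1 they cost at most $\frac{10}3(\mu\lambda_*)^{-2}$ in total. This proves (9).

With $r=\mu\lambda^2\rho$, condition (7) reads $\omega(r)/\sqrt r\le\sqrt{\mu\rho}/16$. Halving $\lambda$ divides $r$ by four. Since $\omega$ is monotone, (5) persists along this geometric sequence, so $\lambda_*$ exists. Finally, the residual is at least halved at every iteration, and Proposition 1 gives the remaining assertions. ∎

**Corollary 3.4.** (i) *Let Assumption 1 hold with $\omega(r)=L(r^\alpha+r)$ and $1/2<\alpha\le1$. Then (9) holds with*
$$\lambda_*\ge\frac12\min\left\{\lambda_0,\ \frac1{32L},\ \left(\frac{(\mu\varepsilon/2)^{1-\alpha}}{32L}\right)^{1/(2\alpha-1)}\right\}.$$
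*The cost is therefore $O\big(\varepsilon^{-2(1-\alpha)/(2\alpha-1)}\log(1/\varepsilon)\big)$, independently of the dimension.*

(ii) *An expanding gradient map of a Hilbert space that satisfies (4) and (5) is surjective.*

**Proof.** For (i), substitute $\omega$ in (7). For (ii), apply Theorem 3.3 to $F-b$ for each $b$. ∎

For $\alpha=1$ and $\lambda_0$ of order $1/L$, this is the bound $O((L/\mu)^2\log(1/\varepsilon))$ of [14], under the weaker condition (3).

The following proposition shows that in finite dimension (5) is not needed for solvability.

**Proposition 2.** *Let Assumption 1 hold on $\mathbb R^n$, with any modulus. Then (1) has a solution within distance $10\|F(x_0)\|/\mu$ of $x_0$.*

**Proof.** Put $\rho=\|F(x_0)\|>0$. It suffices to find $y$ with $\|F(y)\|\le\rho/2$ and $\|y-x_0\|\le5\rho/\mu$, and then to iterate. Take $x_0=0$. Choose $\lambda\le\lambda_0$ so small that $\omega(r)\le\rho/8+r/(8\lambda)$ for all $r$, and put
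$$\Gamma(u,v)=\varphi(u)-\varphi(u-v)-\frac{\|v\|^2}{2\lambda}+\frac{\mu^2\lambda}{16}\|u\|^2 .$$
Then $\Gamma(u,0)\ge0$. By (6),
$$\Gamma(0,v)\le\tfrac98\rho\|v\|-\tfrac3{8\lambda}\|v\|^2\le\tfrac{27}{32}\lambda\rho^2,$$
and $\Gamma(0,v)\to-\infty$ as $\|v\|\to\infty$. Since $v$ ranges over a finite-dimensional space, the saddle point theorem in its form without compactness [15, Chapter 2] applies. It gives a sequence along which $\nabla\Gamma\to0$ and $\Gamma$ tends to a value in $[0,\frac{27}{32}\lambda\rho^2]$.

Put $y=u-v$. Along the sequence $F(y)-v/\lambda\to0$, so (6) yields
$$\Gamma(u,v)\ge\tfrac3{8\lambda}\|v\|^2-\left(\tfrac\rho8+o(1)\right)\|v\|+\tfrac{\mu^2\lambda}{16}\|u\|^2 .$$
Thus the sequence is bounded, and it accumulates at a critical point with $\|u\|\le4\rho/\mu$. There $u=y+\lambda F(y)$ and $F(u)-F(y)=-\mu^2\lambda u/8$. By (3) we get $\|F(y)\|\le\rho/2$, and hence $\|y\|\le5\rho/\mu$. ∎

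**4. Lower bound.** In this section we construct the hard equations. The letters $c$ and $C$ denote positive constants that do not depend on the dimension or on the vectors $v_j$ below. They may depend on parameters already fixed, but not on those fixed later. All cut-off functions are smooth and radial with values in $[0,1]$, so the bounds on their derivatives are dimension-free.

Let $v_1,\dots,v_J$, with $J\ge2$, be unit vectors in $\mathbb R^m$ such that

$$\langle v_j,v_{j+1}\rangle=0,\qquad|\langle v_i,v_j\rangle|\le1/10\quad(i\ne j). \tag{10}$$

Let $\Omega_j=\{a:\langle a,v_j\rangle>\|a\|/2\}$. The first lemma gives a map whose approximate fixed points all lie at the end of this chain.

**Lemma 4.1.** *There is a smooth map $T=T_0+\dots+T_J$ of $\mathbb R^m$ into itself with the following properties.*

(i) *$T$ vanishes for $\|a\|\ge2$, and $T$, $T'$, $T''$ are bounded by $C$.*

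(ii) *$\|a-T(a)\|\ge c$ whenever $\|a-v_J\|\ge1/4$.*

(iii) *$T_0$ is determined by $v_1$. For $1\le j<J$, the map $T_j$ is determined by $v_j,v_{j+1}$ and is supported in $\Omega_j\cup\Omega_{j+1}$. The map $T_J$ is supported in $\Omega_J$.*

**Proof.** We first create two zeros near each $v_j$. Choose a smooth function $\vartheta$, supported in $[0.9,1.1]$, such that $\xi-\vartheta(\xi)$ has exactly three zeros $0<b_-<b_+$, all simple. Let $\chi$ be a cut-off that equals $1$ near $0$ and vanishes for $\|\eta\|\ge1/10$. For $\eta\perp v_j$ put
$$S_j(\xi v_j+\eta)=\vartheta(\xi)\chi(\eta)v_j.$$
These maps have disjoint supports. The zeros of $D(a)=a-\sum_jS_j(a)$ are $0$ and the points $b_\pm v_j$. At distance at least $\delta$ from these zeros, $\|D\|$ has a positive lower bound that depends only on $\delta$.

We now cancel the zeros in different pairs. Consider the segments and subspaces
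$$I_0=[0,b_-v_1]\subset H_0=\operatorname{span}\{v_1\},\qquad I_j=[b_+v_j,\,b_-v_{j+1}]\subset H_j=\operatorname{span}\{v_j,v_{j+1}\},$$
where $1\le j<J$. The Gram matrix of any four of the $v_j$ has its eigenvalues in $[0.7,1.3]$. So all distances are comparable to those in the orthonormal case. Hence there is an absolute $\delta\in(0,1/20)$ for which the closed $2\delta$-neighborhoods $N_j$ of the $I_j$ are disjoint and have these properties:

- $N_j$ meets the support of $S_i$ only for $i\in\{j,j+1\}$;
- the only zeros of $D$ in $N_j$ are the ends of $I_j$;
- $N_j\subset\Omega_j\cup\Omega_{j+1}$ for $j\ge1$.

On $N_j\cap H_j$, the map $D$ is a vector field in $H_j$ with two zeros, of indices $+1$ and $-1$. By Hopf's theorem [10], a field on a ball with no boundary zeros and total index zero can be changed in the interior so that it has no zeros. So there is a smooth field $Z_j$ on $H_j$, supported within distance $\delta$ of $I_j$, such that $D-Z_j\ne0$ on $N_j\cap H_j$. In coordinates we can use the same field for all $j\ge1$.

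For $\xi\in H_j$ and $\eta\perp H_j$, put $Z_j(\xi+\eta)=Z_j(\xi)\chi(\eta/(10\delta))$. Let $T_j=S_j+Z_j$, with $S_0=Z_J=0$. Properties (i) and (iii) are clear. On $N_j$, the component of $a-T(a)$ orthogonal to $H_j$ is $\eta$, and for $\eta=0$ the norm is at least $c$ by compactness. Since $T$ is Lipschitz, (ii) follows on $N_j$. Outside the sets $N_j$ we have $a-T(a)=D(a)$, and the only remaining zero is $b_+v_J$. ∎

The next lemma passes from this map to a gradient. It needs an additional real variable $s$, which serves as a clock. The pair of shears in the proof is a device going back to Klee [6]. We write $z=(x,y)\in\mathbb R^m\times\mathbb R^m$.

**Lemma 4.2.** *There are a constant $R_1$ and a smooth function $\psi(s,z)$, vanishing for $\|z\|\ge C$ and bounded by $C$ together with its first two derivatives, such that*
$$\Theta(s,z)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\psi(s,z)$$
*satisfies $\|\nabla\Theta(s,z)\|\ge c$ for all $s$ and all $z$ outside the set*
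$$\mathcal E=\{z:\ \|z\|\le R_1,\ \|x+y-v_J\|\le1/4\}.$$
*The value $\psi(s,z)$ depends on the chain only through $T(x+y)$.*

**Proof.** Let $\tau$ be an absolute bound for $\|T\|$. Take a cut-off $\chi_1$ with bounded support such that $\chi_1=1$ for $\|x\|\le2\tau+1$ and $\tau\|\nabla\chi_1\|\le1/2$. For $0\le r\le1$ and $K\ge2$ define
$$\xi_r=x-r\chi_1(x)T(x+y),\qquad A_r=K\|\xi_r\|^2-\frac{\|x+y\|^2}K,\qquad B=\frac{\|x\|^2}K-K\|y\|^2 .$$

Suppose that $\|x+y-v_J\|\ge1/4$. If $\|x\|\le2\tau+1$, then $\|\xi_1+y\|\ge c$ by Lemma 4.1. Otherwise $\|\xi_1\|\ge\|x\|/2\ge1/2$. In both cases $\|\xi_1\|+\|y\|\ge c(1+\|z\|)$. So we can fix $K$ such that

$$A_1-B\ge1\qquad\text{whenever }\|x+y-v_J\|\ge1/4. \tag{11}$$

Let $\sigma:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. The formula
$$\Pi(s,z)=-\frac s3+\begin{cases}(1-\sigma(s))B+\sigma(s)A_0,&0\le s\le1,\\ A_{\sigma(s-1)},&1\le s\le2,\\(1-\sigma(s-2))A_1+\sigma(s-2)(B+1),&2\le s\le3\end{cases}$$
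extends to a smooth function of period $3$ in $s$.

Let $q_0=\frac12\|x\|^2-\frac12\|y\|^2$. Every convex combination $q$ of the quadratic forms $A_0$, $B$ and $q_0$ satisfies

$$\langle\nabla q(z),(x,-y)\rangle=2q(x,0)-2q(0,y)\ge\tfrac2K\|z\|^2. \tag{12}$$

We examine the three phases.

- For $0\le s\le1$, (12) gives $|\partial_s\Pi+\frac13|\le C\|z\|^2\le C\|\nabla_z\Pi\|^2$.
- For $1\le s\le2$, we have $\nabla_xA_r-\nabla_yA_r=2K\big(\xi_r-r\langle T(x+y),\xi_r\rangle\nabla\chi_1\big)$, whose norm is at least $K\|\xi_r\|$. Hence $|\partial_s\Pi+\frac13|\le C\|\xi_r\|\le C\|\nabla_z\Pi\|$.
- For $2\le s\le3$, we have $\partial_s\Pi\le-\frac13$ wherever (11) applies.

Thus $\|\nabla\Pi\|\ge c$ whenever $\|x+y-v_J\|\ge1/4$.

Choose $R_1\ge1$ such that $\chi_1(x)T(x+y)=0$ for $\|z\|\ge R_1$. There $\Pi$ is a convex combination of $A_0$ and $B$ plus a bounded function of $s$. Put $\psi=\chi_2(z)(\Pi-q_0)$, where the cut-off $\chi_2$ has bounded support and equals $1$ for $\|z\|\le R_1$. Taking $\chi_2$ to be a slowly varying function of $\log\|z\|$, we can make $\|z\|\,\|\nabla\chi_2\|$ as small as we wish. Then (12) gives $\langle\nabla_z\Theta,(x,-y)\rangle\ge\|z\|^2/K$ for $\|z\|\ge R_1$. ∎

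We next introduce a variable $w\in\mathbb R^m$, in which the residual will decrease along a narrow cone. Let $e$ be smooth and nonincreasing on $[-1,1]$, with $e=1$ on $[-1,\frac12]$, $e(\frac34)=0$, $e'(\frac34)<0$ and $e(1)=-1$. Put
$$E(w)=\|w\|\,e(\xi),\qquad\xi=\langle w,v_J\rangle/\|w\|,\qquad E(0)=0.$$
For $w\ne0$, the radial component of $\nabla E$ is $e(\xi)$, and its tangential part is $e'(\xi)(v_J-\xi w/\|w\|)$. Hence

$$c_0\le\|\nabla E\|\le C,\qquad\|\nabla^2E\|\le C/\|w\| \tag{13}$$

with an absolute constant $c_0>0$.

Let $\beta(z)$ be the product of a cut-off in $z$ and a cut-off in $x+y-v_J$. We choose it equal to $1$ on $\mathcal E$, with bounded support contained in $\{x+y\in\Omega_J\}$. Let the cut-off $\chi_3$ equal $1$ for $\|w\|\le2$ and vanish for $\|w\|\ge3$. For a small absolute $\gamma>0$ put
$$Q(s,z,w)=\psi(s,z)-\gamma\beta(z)\chi_3(w)\langle w,v_J\rangle .$$

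Fix a constant $R\ge1+2\sup\|\nabla Q\|$. Let $h$ and $k$ be smooth radial functions on $\mathbb R^m$ whose radial derivatives are nondecreasing and eventually equal to $2R$, with
$$h'(r)=r\ \ (r\le R),\qquad k'(r)=0\ \ (r\le4R),\qquad k'(r)\le r/4 .$$
Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $[0,1]$ and $\phi=1$ on $[2,\infty)$. For a parameter $\Lambda\ge1$, and a sufficiently large absolute multiple $R'$ of $\Lambda$, put
$$W_+(w)=\Lambda\phi(\|w\|)E(w),\qquad W_-(w)=\Lambda\phi(\|w\|/R')E(w).$$

We use two copies $z_i=(x_i,y_i)$, $i=0,1$, of the variable $z$, so that one of them is at work while the other changes scale. For $\zeta=(z_0,z_1,w)$ define
$$U_-(\zeta)=\sum_i\big(k(x_i)+h(y_i)\big)+W_-(w),\qquad U_+(\zeta)=\sum_i\big(h(x_i)+k(y_i)\big)+W_+(w).$$

The following lemma is condition (3) at a single scale.

**Lemma 4.3.** *Let $\theta_0,\theta_1\in[0,1]$, at least one of them equal to $1$, and let*
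$$U(s,\zeta)=U_+(\zeta)+\sum_i\theta_iQ(s_i,z_i,w).$$
*For all $s\in\mathbb R^2$ and all $\zeta$, the point $\zeta'=\zeta-2\nabla U_-(\zeta)$ satisfies*

$$\|\nabla U(s,\zeta')+(0,\nabla U_-(\zeta))\|\ge c. \tag{14}$$

**Proof.** Fix $i$ with $\theta_i=1$. In each case we find a part of the vector in (14) that is bounded away from zero.

If $\|x_i\|>R$, then $x_i'$ is a positive multiple of $x_i$ with $\|x_i'\|\ge R$. Hence $\|\nabla h(x_i')+\nabla k(x_i)\|\ge R$. If $\|y_i\|>R$, then either $y_i'$ is a positive multiple of $y_i$ or $\|y_i'\|\le4R$. Hence $\|\nabla k(y_i')+\nabla h(y_i)\|\ge R$. In both cases $Q$ contributes at most $R/2$.

If $\|w\|\ge R'$, then $\|w'-w\|\le C\Lambda$. By the choice of $R'$, we have $\|w'\|\ge3$ and $\|\nabla E(w')-\nabla E(w)\|\le c_0/2$. The radial and tangential parts of $\nabla W_-(w)$ are nonnegative multiples of those of $\nabla E(w)$. So the $w$-part, which is $\Lambda\nabla E(w')+\nabla W_-(w)$, has norm at least $c_0/2$.

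In the remaining case $z_i'=(x_i,-y_i)$ and $w'=w$. The $(s_i,z_i)$-part is then $\nabla\Theta(s_i,z_i')+O(\gamma)$. For small $\gamma$, Lemma 4.2 settles the case $z_i'\notin\mathcal E$.

If $z_i'\in\mathcal E$, the $w$-part is the gradient of $W_+-b\chi_3\langle\cdot,v_J\rangle$ for some $b\in[\gamma,2\gamma]$. For $\|w\|\ge2$ its norm is at least $c_0-C\gamma$, and for $\|w\|\le1$ it equals $-bv_J$. For $1\le\|w\|\le2$, its tangential part has norm at least $b\sqrt{1-\xi^2}$, because $e'\le0$. Its radial part has norm at least $b|\xi|$ whenever $\xi e(\xi)\le0$, that is, outside $0<\xi<3/4$. So its norm is at least $b/2$. ∎

We now assemble all scales. The variable is $X=(t,Y)\in\mathbb R^{5m+3}$, where $Y=(s_0,s_1,z_0,z_1,w)$. Let $\ell(t)$ be smooth, even and positive for $t\ne0$, with $\ell=t^2$ for $|t|\le1$ and $\ell=|t|$ for $|t|\ge2$. Let $\chi_4:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1,2]$ and supported in $[0.8,2.5]$. Write $\zeta=(z_0,z_1,w)/\ell$ and $[j]=j\bmod2$. Define $u=0$ for $t=0$, and
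$$u=t\ell\,U_-(\zeta)\qquad(t<0),$$
$$u=t\ell\Big(U_+(\zeta)+\sum_{j\ge2}\chi_4(2^jt)\,Q\big(4^js_{[j]},\,z_{[j]}/\ell,\,w/\ell\big)\Big)\qquad(t>0).$$
For each $t$, at most one term of each parity is present. For $0<t\le1/2$, one of the coefficients $\chi_4(2^jt)$ equals $1$. With a large parameter $M$, we put

$$\varphi(X)=t+\tfrac M2t|t|+u(X),\qquad F=\nabla\varphi=(p,G), \tag{15}$$

so that $p=1+M|t|+\partial_tu$ and $G=\nabla_Yu$.

**Lemma 4.4.** *The function $u$ is $C^1$. There is a constant $C_2$ such that $\partial_tu$ is $C_2$-Lipschitz, $\nabla u$ has modulus $C_2(\sqrt r+r)$, and*

$$\Big|\partial_tu-2R\sum_i(\|x_i\|+\|y_i\|)-\Lambda E(w)\Big|\le C_2|t|,\qquad\|G\|\le C_2|t|. \tag{16}$$

*The function $\tilde u$ obtained by deleting $W_\pm$ satisfies the same estimates, without the term $\Lambda E$, with a constant $C_1$ independent of $\Lambda$.*

**Proof.** Let $P$ be one of $h,k,W_\pm$, and let $\xi$ be its rescaled argument. Outside a ball, $P$ differs by a constant from a function $P_\infty$ that is homogeneous of degree one, namely $2R\|\cdot\|$ or $\Lambda E$. So $P^\flat=P-\langle\xi,\nabla P\rangle$ is constant outside a ball. The corresponding term $t\ell P$ of $u$ has the derivatives
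$$\nabla=t\nabla P,\qquad\partial_t=\ell P+t\ell'P^\flat,\qquad\nabla^2=\frac t\ell\nabla^2P,$$
$$\partial_t\nabla=\nabla P+\frac{t\ell'}\ell\nabla P^\flat,\qquad\partial_t^2=(2\ell'+t\ell'')P^\flat-\frac{t\ell'^2}\ell\langle\xi,\nabla P^\flat\rangle .$$

The terms containing $Q$ are $O(t^3)$. Each summand of $Q$ has bounded support in those of the variables $z,w$ on which it depends. Hence each derivative in $t$ costs a factor $C/t$, and each derivative in $Y$ costs $C/t^2$.

For $t\ne0$ this proves (16), shows that $\partial_t^2u$ and $\partial_tG$ are bounded, and gives $\|\nabla_YG\|\le C\max\{1,1/|t|\}$. By (16), $\nabla u$ has the same limit on both sides of $t=0$, so $u$ is $C^1$. Finally, for $|t|\le1$, a displacement of length $r$ in $Y$ changes $G$ by at most $C\min\{|t|,r/|t|\}\le C\sqrt r$. ∎

We fix $\Lambda$ so that $c_0^2\Lambda^2\ge4C_1(1+C_1)$. This also fixes $R'$ and $C_2$.

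**Lemma 4.5.** *There are absolute constants $M$, $\lambda_1>0$ and $\mu_1\in(0,1]$ such that the map (15) satisfies (3) with $\mu=\mu_1$ and $\lambda_0=\lambda_1$.*

**Proof.** We choose, in this order, a large $R_2$, a small $\eta\le1/4$, a large $M$, and $\lambda_1=\eta/M$. Let $0<\lambda\le\lambda_1$ and $X'=X+\lambda F(X)$. Primes denote values at $X'$. We must show that $\|F'-F\|\ge c\lambda\|F\|$, where $F'$ here means $F(X')$.

*Case 1: $p\ge(1+M|t|)/4$.* By (16), $\|F\|\le2p$. Put $\theta=t'-t=\lambda p$. It suffices to prove $\|F'-F\|\ge c\theta$.

If $\big||t'|-|t|\big|\ge\eta\theta$, then $|p'-p|\ge(M\eta-2C_2)\theta\ge\theta$. So we may assume that $t<0<t'$, that $\theta\le3|t|$, and that $\nu=|t|/t'=1+O(\eta)$.

Suppose first that one of the blocks $x_0,y_0,x_1,y_1,w$, call it $a$, has norm at least $R_2\ell(t)$. Since $\lambda=\theta/p\le12|t|/(1+|t|)$, we have $\|a'-a\|\le C_2\lambda|t|\le C\ell(t)$. Moreover $\ell(t')$ is comparable to $\ell(t)$. For large $R_2$, the corresponding blocks of $G$ and $G'$ are therefore $t\nabla P_\infty(a)$ and $t'\nabla P_\infty(a')$. The two gradients have norm at least $c$ and differ by $O(1/R_2)$. Hence $\|G'-G\|\ge c\theta$.

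Otherwise $\|\zeta\|\le5R_2$. Then (16) gives $1\le p\le1+2M|t|$. Together with $|t|\le\theta\le\lambda_1p$, this yields $\theta\le2\lambda_1$ and $p=1+O(\eta)$. In particular $\ell(t)=t^2$, $\ell(t')=t'^2$ and $t'\le1/2$. The rescaled position of $X'$ is
$$\zeta''=\nu^2\zeta-\frac{\nu(1+\nu)}p\nabla U_-(\zeta)=\zeta-2\nabla U_-(\zeta)+O(\eta).$$
For a function $U$ as in Lemma 4.3 and a rescaled clock $\tilde s$, the vector $(G'-G)/t'$ equals
$$\nabla U(\tilde s,\zeta'')+\nu\,(0,\nabla U_-(\zeta)),$$
except that its clock components are multiplied by factors $(2^jt')^2\ge1/2$. The constants in $O(\eta)$ do not depend on $M$. For small $\eta$, Lemma 4.3 thus gives $\|G'-G\|\ge ct'\ge c\theta/3$.

*Case 2: $p<(1+M|t|)/4$.* By (16), $p\ge\frac34(1+M|t|)+\Lambda E(w)$. Hence
$$\Lambda E(w)\le-\tfrac12(1+M|t|),\qquad|p|\le\Lambda|E(w)|.$$
With $\delta=|E(w)|/\|w\|\in(0,1]$, it follows that

$$|t|,\ |t'|\le3\Lambda\delta\|w\|/M. \tag{17}$$

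For large $M$, the ratio $\|w\|/\ell$ is therefore large on the whole segment $[X,X']$. On that segment $u=\tilde u+\Lambda tE(w)$, and $\tilde u$ does not depend on $w$. In particular $w'-w=\lambda\Lambda t\nabla E(w)$. The number $\kappa=\|w'-w\|/\|w\|$ is at most $C/M$.

Suppose that $|p|<c_0^2\Lambda^2|t|/(4M)$. Then $|p|\le|t|$ and $\|F\|\le C|t|$. We compare the three variable terms of $p=1+M|t|+\Lambda E(w)+\partial_t\tilde u$.

- By (13), $\Lambda E$ changes by at least $\frac34c_0^2\lambda\Lambda^2|t|$.
- The term $M|t|$ changes by at most $M\lambda|p|\le\frac14c_0^2\lambda\Lambda^2|t|$.
- The term $\partial_t\tilde u$ changes by at most $C_1(1+C_1)\lambda|t|\le\frac14c_0^2\lambda\Lambda^2|t|$.

Hence $|p'-p|\ge c\lambda\|F\|$.

Finally, suppose that $|p|\ge c_0^2\Lambda^2|t|/(4M)$. The $w$-part of $(G'-G)/\Lambda$ is
$$D=\lambda p\nabla E(w)+N,\qquad N=t'\big(\nabla E(w')-\nabla E(w)\big).$$
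By (17) we have $|t'|\kappa\le C\lambda\delta|p|$, with $C$ independent of $M$. So (13) gives $\|N\|\le C\lambda\delta|p|$. By homogeneity and Taylor's formula,
$$\langle N,w\rangle=t'\big(E(w')+\langle\nabla E(w'),w-w'\rangle-E(w)\big)=O(|t'|\kappa^2\|w\|).$$
Since $\langle\nabla E(w),w\rangle=E(w)$, we obtain
$$\|D\|\ge\frac{|\langle D,w\rangle|}{\|w\|}\ge(1-C\kappa)\lambda\delta|p|\ge\tfrac12\lambda\delta|p| .$$
Thus $\|N\|\le C\|D\|$, and so $c_0\lambda|p|\le\|D\|+\|N\|\le C\|D\|$. As $\|F\|\le|p|+C_2|t|\le CM|p|$, the proof is finished. ∎

We are ready for the main theorem. A *method* chooses each point as a measurable function of a random seed and of the values of $F$ at its earlier points. Its output counts as one of its points. The argument that a random chain is revealed one link at a time is standard; see, for example, [3].

**Theorem 4.6.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $\mu,\rho>0$, $\lambda_0\le c_*/\mu$ and*
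$$\omega(r)=C_*\big(\sqrt{\mu\rho r}+\mu r\big).$$

(i) *Let $n\ge C_*$, and consider a method that generates at most $e^{c_*n}$ points in $\mathbb R^n$. There is a map $F$ satisfying Assumption 1, with $\|F(0)\|=\rho$ and with a zero of norm at most $\rho/\mu$, for which, with probability at least $1-e^{-c_*n}$, every generated point has $\|F\|\ge\rho$.*

(ii) *There is a map on $\ell^2$ that satisfies Assumption 1 and has $\|F\|\ge\rho$ everywhere.*

**Proof.** Replace the map (15) by $\rho F(\mu X/(\mu_1\rho))$. By Lemmas 4.4 and 4.5, this rescaled map satisfies Assumption 1 with the stated parameters. So it suffices to consider (15) itself. We may add up to four variables on which $\varphi$ does not depend, so we may also assume that $n=5m+3$.

By (16), $F(0)=(1,0)$, and $F$ vanishes at the point where $w=v_J/\Lambda$ and all other variables are zero. If $w\notin\Omega_J$, then $E(w)\ge0$ and $\|F\|\ge p\ge1$.

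Let the method generate $N$ points, and put $J=N+1$. Choose $v_1$ uniformly on the unit sphere, and $v_{j+1}$ uniformly on the unit sphere of $v_j^\perp$. For $1\le l\le N$, define $F_l$ by the formulas for $F$, with $T$ replaced by $T_0+\dots+T_l$, with $\beta$ replaced by $0$, and with $E$ replaced by $\|\cdot\|$. Then $F_l$ depends only on $v_1,\dots,v_{l+1}$. By Lemma 4.1(iii), $F(X)=F_l(X)$ provided that

$$x_0+y_0,\quad x_1+y_1,\quad w\ \notin\ \Omega_j\qquad\text{for all }j>l. \tag{18}$$

Run the method and answer its $l$-th query $X_l$ by $F_l(X_l)$. Then $X_l$ depends only on the seed and on $v_1,\dots,v_l$. A uniform unit vector $v$ in dimension $d$ satisfies $\Pr(\langle a,v\rangle>\delta\|a\|)\le e^{-d\delta^2/2}$ for every fixed $a$ [1]. We apply this to $v_j$, conditionally on the seed and on $v_1,\dots,v_{j-1}$. It follows that (10) holds and every $X_l$ satisfies (18), except with probability at most $4J^2e^{-(m-1)/200}$. For small $c_*$ and large $n$, this is at most $e^{-c_*n}$.

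Outside the exceptional event, the run coincides with the run on $F$, and no generated point has $w\in\Omega_J$. Averaging over the chains gives one chain satisfying (10) for which (i) holds.

For (ii), let $v_1,v_2,\dots$ be an orthonormal basis of $\ell^2$, and omit the variable $w$ with all terms that contain it. The proof of Lemma 4.1 uses compactness only in the subspaces $H_j$. Now every zero is cancelled, so $\|a-T(a)\|\ge c$ everywhere. Lemmas 4.2–4.5 hold with the same proofs and with $\mathcal E$ empty. By (16), $p\ge1$ everywhere. ∎

For the modulus of Theorem 4.6, every $\lambda\le\min\{\lambda_0,1/(32C_*\mu)\}$ is admissible for the level $(32C_*)^2\rho$. So Algorithm 1 reaches a residual of order $\rho$ at a dimension-free cost, while going below $\rho$ costs exponentially many evaluations in the worst case. We conclude with the characterization announced in Section 1.

**Corollary 4.7.** *Fix $\mu,\lambda_0,\rho_0>0$ and a modulus $\omega$, with $\mu\lambda_0\le c_*$ and $\omega(r)\ge2C_*\mu r$ for all $r$. Consider the maps on $\mathbb R^n$ that satisfy Assumption 1 and $\|F(0)\|\le\rho_0$. Let $N(n,\varepsilon)$ be the least number of evaluations with which some method attains $\|F\|\le\varepsilon$, with probability at least $1/2$, for every such map.*

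*If (5) holds, then $\sup_nN(n,\varepsilon)<\infty$ for every $\varepsilon>0$. If (5) fails, then $N(n,\varepsilon)=e^{\Theta(n)}$ as $n\to\infty$ for every sufficiently small $\varepsilon>0$.*

**Proof.** The first assertion is Theorem 3.3. If (5) fails, then $\inf_{r>0}\omega(r)/\sqrt r>0$. So $\omega$ dominates the modulus of Theorem 4.6 for some $\rho\le\rho_0$, and the lower bound follows for $\varepsilon<\rho$. For the upper bound, choose $r>0$ with $\omega(r)\le\varepsilon$. By Proposition 2 it suffices to evaluate $F$ on an $r$-net of the ball of radius $10\rho_0/\mu$. There is such a net with at most $(1+20\rho_0/(\mu r))^n$ points. ∎

## REFERENCES

[1] K. Ball, *An elementary introduction to modern convex geometry*, in "Flavors of Geometry," Cambridge University Press, (1997), 1–58.

[2] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proceedings of the American Mathematical Society, 88 (1983), 439–445.

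[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), 71–120.

[4] G. Z. Gu, D. H. Li, L. Qi and S. Z. Zhou, *Descent directions of quasi-Newton methods for symmetric nonlinear equations*, SIAM Journal on Numerical Analysis, 40 (2002), 1763–1774.

[5] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, Journal of Complexity, 5 (1989), 379–416.

[6] V. L. Klee, *Some topological properties of convex sets*, Transactions of the American Mathematical Society, 78 (1955), 30–45.

[7] D. H. Li and M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations*, SIAM Journal on Numerical Analysis, 37 (1999), 152–172.

[8] D. H. Li and X. L. Wang, *A modified Fletcher-Reeves-type derivative-free method for symmetric nonlinear equations*, Numerical Algebra, Control and Optimization, 1 (2011), 71–82.

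[9] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proceedings of the American Mathematical Society, 93 (1985), 633–639.

[10] J. Milnor, "Topology from the Differentiable Viewpoint," University Press of Virginia, Charlottesville, 1965.

[11] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Mathematical Programming, 152 (2015), 381–404.

[12] B. Nowak, *On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary*, Bulletin de l'Académie Polonaise des Sciences, 27 (1979), 861–864.

[13] H. Shugart and J. M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, preprint, 2025.

[14] H. Su, L. Zhang and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[15] M. Willem, "Minimax Theorems," Birkhäuser, Boston, 1996.
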